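\documentclass[11pt]{article}
\usepackage{times}
\usepackage[paper=letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{bm,mathrsfs,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{theo}{Theorem}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{remark}[theo]{Remark}
\newtheorem{const}[theo]{Construction}
\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}
\newcommand{\tg}{\widetilde{\gamma}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bt}{{\bm{\theta}}}
\newcommand{\bxi}{\bm{\xi}}

\title{A short proof of the minimax lower bound for binary classifiers
under margin conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\normalsize
We give a short, elementary proof of the minimax lower bound of Garc\'ia and
Petersen for learning horizon functions from noiseless samples under a geometric
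margin condition. One piecewise constant input density serves all candidate
boundaries at once. Two neighboring candidates then produce the same sample with
probability at least $1/2$, and the bound follows from $y^2+(1-y)^2\geq 1/2$.
The argument needs a weaker hypothesis, gives a larger constant, and keeps the
margin constant independent of the sample size. We recover the rates for
H\"older, Barron and convex-Lipschitz boundaries, and show that for a fixed
margin constant the H\"older rate is attained for every exponent
$\alpha\in(0,1]$.
\end{abstract}

\section{Introduction}

Why does a classifier remain hard to learn when very little data lies near its
decision boundary? The classical obstacle to noiseless learning is that no
algorithm can know the label of a region that the sample has missed. A margin
condition limits how much mass such regions may carry close to the boundary. We
show that these two facts are enough to prove the main theorem of \citet{GP}.

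\subsection{Statistical framework}

Let $d\geq2$ and $\mathcal X:=[0,1]^d$, with Lebesgue measure $\lambda$. Points
of $\mathcal X$ are written $\bx=(\bz,t)$, where $\bz\in[0,1]^{d-1}$ and
$t\in[0,1]$. A learning problem is a pair $(h,\mu)$ formed by a classifier
$h:\mathcal X\to\{0,1\}$ and a probability measure $\mu$ on $\mathcal X$ with
density in $L^\infty(\lambda)$. It generates the sample
$\bm S_n:=((\bx_i,h(\bx_i)))_{i=1}^n$, with $\bx_1,\ldots,\bx_n$ drawn
independently from $\mu$. An algorithm is any measurable map
$A:(\mathcal X\times\{0,1\})^n\to L^2(\lambda)$.

\subsection{Conditions}

We work under the three conditions of \citet{GP}.

\begin{enumerate}[label=C\arabic*)]
\item\label{C1} \emph{Horizon functions.} For a given class
$\mathscr C\subset C([0,1]^{d-1};[0,1])$, the classifier is
$h=h_b$ with $b\in\mathscr C$, where $h_b(\bz,t):=\mathbf 1_{b(\bz)\leq t}$. Its
decision boundary is the graph of $b$.

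\item\label{C2} \emph{Regularity.} For a fixed $\alpha\in(0,1]$, each
$b\in\mathscr C$ is $\alpha$-H\"older with some constant $K_b$, that is,
$|b(\bz)-b(\bz')|\leq K_b\norm{\bz-\bz'}_2^\alpha$ for all $\bz,\bz'$.

\item\label{C3} \emph{Margin with exponent $\gamma>0$.} Let $B^h_\varepsilon$ be
the set of points of $\mathcal X$ at Euclidean distance at most $\varepsilon$
from the decision boundary of $h$. For some $L>0$, called a margin constant,
\[
\mu(B_\varepsilon^h)\leq L\varepsilon^\gamma\quad\text{for all}\quad\varepsilon>0 .
\]
\end{enumerate}
The minimax error is
\[
\mathcal I_n(\mathscr C):=\inf_A\,\sup_{(h,\mu)}\,
\mathbb E\norm{A(\bm S_n)-h}_{L^2(\mu)}^2 ,
\]
where the supremum runs over the pairs satisfying \ref{C1} and \ref{C3}. Here the
margin constant and the bound on the density may depend on the pair. We write
$\mathcal I_n(\mathscr C;L)$ when the supremum is restricted to pairs with a given
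margin constant $L$ and density at most $2$. Thus
$\mathcal I_n(\mathscr C)\geq\mathcal I_n(\mathscr C;L)$, and we prove all lower
bounds for the smaller quantity.

\subsection{Function classes}\label{classes}

The applications concern three classes of functions $b:[0,1]^{d-1}\to[0,1]$. In
the last two, $C>0$ is fixed and \ref{C2} holds with $\alpha=1$.
\begin{itemize}
\item \textbf{H\"older functions.} The class $\mathcal H_\alpha$ consists of all
$\alpha$-H\"older functions.
\item \textbf{Barron functions.} We write $b\in\mathcal B_C$ if, for some
$c\in[-C,C]$ and some measurable $F:\mathbb R^{d-1}\to\mathbb C$,
\begin{equation}\label{barron}
b(\bz)=c+\int(e^{i\bz\cdot\bxi}-1)F(\bxi)\,d\bxi
\quad\text{and}\quad\int\norm{\bxi}_1|F(\bxi)|\,d\bxi\leq C .
\end{equation}
\item \textbf{Convex-Lipschitz functions.} The class $\mathcal C$ consists of the
convex functions with Lipschitz constant at most $C$.
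\end{itemize}

\subsection{Previous works and our contribution}

Upper bounds under \ref{C3} are known for support vector machines
\citep[Chapter~8]{SVM}, and for neural networks with H\"older \citep{KOK} or
Barron \citep{GPup} boundaries. The general lower bound is Theorem~8 of
\citet{GP}, and theirs is the only earlier proof of it that we know. It assigns
to each of $2^m$ perturbed boundaries its own density, shaped around that
boundary. Since the law of the inputs then changes with the boundary, the proof
must control normalizing constants, estimate $L^1$ distances between densities,
and pass to Hellinger distances between product measures. It ends by projecting
the estimator onto $\{0,1\}^m$ and invoking Assouad's lemma.

We use a single density that avoids all $2^m$ boundaries, and none of those steps
is needed. The underlying scheme is classical. Random labels on many light
points, with the remaining mass on a point of known label, give the lower bounds
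of Vapnik--Chervonenkis theory; see \citet{EHKV} and \citet[Chapter~14]{DGL}. A
common marginal made of small cells and one large remainder also appears in
\citet[Section~6.2]{AT}, under a low-noise condition on the regression function.
Our contribution is a placement of the mass for which this scheme satisfies the
geometric condition \ref{C3}. It gives the following.
\begin{itemize}[leftmargin=*]
\item The whole proof is Lemma~\ref{lemma} followed by the averaging argument in
Appendix~\ref{prooftheo}. It uses no external result.
\item The factor $8^{-(\gamma/\alpha+2)}$ in the original bound improves to
$1/32$, under a weaker restriction on $n$.
\item The margin constant does not depend on the amplitude $a$ of the
perturbations. The one obtained in \citet[proof of Lemma~13]{GP} is at least
$a^{-\gamma/\alpha}$, which tends to infinity with $n$ in the applications.
\end{itemize}

\section{Main results}

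The hypothesis of the theorem is that $\mathscr C$ contains a baseline function
together with every sum of it and some of $m$ disjoint bumps. This is
Construction~7 of \citet{GP}, where the amplitude $a$ is called $C_{\mathscr C}$.

\begin{const}\label{const}
Let $M\geq2$ be an even integer, $b_0\in\mathscr C$ and $a>0$, with
\begin{equation}\label{amp}
a\leq M^{-\alpha}/4\quad\text{and}\quad a\leq b_0\leq 1-3a .
\end{equation}
\begin{itemize}
\item \textbf{Grid.} Let $\bz_1,\ldots,\bz_m$ be the points of
$\{1/M,3/M,\ldots,(M-1)/M\}^{d-1}$, so that $m=(M/2)^{d-1}$.
\item \textbf{Bumps.} Let $\varphi:\mathbb R^{d-1}\to[0,1]$ be $\alpha$-H\"older
with constant $K_\varphi$ and supported in $(-1,1)^{d-1}$, with
\begin{equation}\label{peak}
\varphi(\bm0)=1\quad\text{and}\quad
1-\varphi(\bz)\leq C_\varphi\norm{\bz}_\infty^\alpha
\quad\text{for all}\quad\bz\in\mathbb R^{d-1}.
\end{equation}
The functions $\varphi_j(\bz):=\varphi(M(\bz-\bz_j))$ then have disjoint supports.
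\item \textbf{Finite family.} For $\bt\in\Theta:=\{0,1\}^m$, set
\[
b_\bt:=b_0+a\sum_{j=1}^m\theta_j\varphi_j,\qquad h_\bt:=h_{b_\bt},\qquad
\mathscr C_\Theta:=\{b_\bt\mid\bt\in\Theta\}.
\]
\end{itemize}
\end{const}

\begin{theo}\label{main}
Assume \ref{C1}--\ref{C3} with $\alpha\in(0,1]$ and $\gamma\geq\alpha$, and put
$\tg:=\gamma/\alpha$. Let $n\in\mathbb N$, and suppose that
Construction~\ref{const} satisfies
\begin{equation}\label{hyp}
\mathscr C_\Theta\subseteq\mathscr C\quad\text{and}\quad
n\,a^{\tg}M^{-(d-1)}\leq2 .
\end{equation}
Then, with $r:=\min\{1,(2C_\varphi)^{-1/\alpha}\}$ and
$L_0:=\big(8(1+K_{b_0}+K_\varphi)\big)^{\tg}$,
\begin{equation}\label{bound}
\mathcal I_n(\mathscr C)\geq\mathcal I_n(\mathscr C;L_0)\geq
\frac{r^{d-1}}{32}\,a^{\tg}.
\end{equation}
\end{theo}

\begin{remark}
Theorem~8 of \citet{GP} assumes $2^{\tg+6}na^{\tg}M^{-(d-1)}\leq1$ in place of the
inequality in \eqref{hyp}, and concludes that
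$\mathcal I_n(\mathscr C)\geq 8^{-(\tg+2)}r^{d-1}a^{\tg}$. It is therefore
contained in Theorem~\ref{main}, for all values of the parameters.
\end{remark}

For the proof, we place one cell under each bump, at vertical distance of order
$a$ from every boundary $b_\bt$. The margin condition allows these cells a total
mass of order $a^{\tg}$, and the remaining mass goes far from all the boundaries
(Appendix~\ref{aux}). The sample misses any given cell with probability at least
$1/2$, in which case the algorithm must guess its label
(Appendix~\ref{prooftheo}).

For the classes of Section~\ref{classes}, the theorem gives the rates of
\citet[Corollary~10]{GP}, now with a fixed margin constant.

\begin{coro}\label{coro}
In each case below there are $c,L_0>0$, depending only on $d$, $\gamma$ and the
class, such that the stated bounds hold for all $L\geq L_0$ and $n\in\mathbb N$.
\begin{enumerate}[label=\roman*)]
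\item For $\alpha\in(0,1]$ and $\gamma\geq\alpha$,
\[
c\,n^{-\frac{\gamma}{\gamma+d-1}}\leq\mathcal I_n(\mathcal H_\alpha;L)\leq
\big(L(d-1)^{\gamma/2}+2^{d-1}\big)\,n^{-\frac{\gamma}{\gamma+d-1}} .
\]
\item For $\gamma\geq1$,\quad
$\mathcal I_n(\mathcal B_C;L)\geq c\,n^{-\frac{\gamma}{\gamma+2(d-1)/(d+1)}}$.
\item For $\gamma\geq1$,\quad
$\mathcal I_n(\mathcal C;L)\geq c\,n^{-\frac{\gamma}{\gamma+(d-1)/2}}$.
\end{enumerate}
\end{coro}

The corollary is proved in Appendix~\ref{proofcoro}, which plays no part in the
proof of the theorem.

\begin{remark}
The radius $r$ and the cells below are adapted from the regions on which
\citet{GP} project the estimator, and the comparison of vertical and Euclidean
distances is also used there. In the corollary we follow their choices of bumps
and amplitudes, with the convex family modeled on \citet{GS}. The bound on a
Fourier moment by a Sobolev norm goes back to \citet{Barron}. The upper bound in
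i) uses a columnwise estimator in the manner of \citet{Geffroy} and a symmetry
argument as in \citet{HLW}.
\end{remark}

\appendix

\section{An auxiliary result}\label{aux}

We first define the input distribution. Since $\varphi$ vanishes where
$\norm{\bz}_\infty=1$, \eqref{peak} forces $C_\varphi\geq1$. Hence
$r=(2C_\varphi)^{-1/\alpha}\leq1/2$. Call $t-b_0(\bz)$ the \emph{height} of the
point $(\bz,t)$, and consider the disjoint sets
\begin{align*}
E_j&:=\big\{(\bz,t)\in\mathcal X\mid \norm{\bz-\bz_j}_\infty\leq r/M,\quad
t-b_0(\bz)\in[a/8,\,3a/8]\big\},\qquad j=1,\ldots,m,\\
E_0&:=\big\{(\bz,t)\in\mathcal X\mid t-b_0(\bz)\notin[-1/8,\,3/8]\big\}.
\end{align*}
We have $\lambda(E_0)\geq1/2$, and $\lambda(E_j)=(2r/M)^{d-1}a/4$ for $j\geq1$ by
\eqref{amp}. Give the cells $E_1,\ldots,E_m$ the constant density
$a^{\tg-1}\leq1$. The mass of one cell and the mass of all cells are then
\begin{equation}\label{mass}
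w:=\tfrac14(2r/M)^{d-1}a^{\tg}\quad\text{and}\quad mw=\tfrac14r^{d-1}a^{\tg}<1 .
\end{equation}
Spread the remaining mass $1-mw$ uniformly over $E_0$. This defines a probability
measure $\mu$ with density at most $2$, which does not depend on $\bt$.

\begin{lem}\label{lemma}
For every $\bt\in\Theta$:
\begin{enumerate}[label=\arabic*)]
\item\label{labels} $h_\bt=h_{b_0}$ on $E_0$, and $h_\bt=1-\theta_j$ on $E_j$ for
$j=1,\ldots,m$.
\item\label{margin} The pair $(h_\bt,\mu)$ satisfies \ref{C3} with margin constant
$L_0$.
\end{enumerate}
\end{lem}

\begin{proof}
\ref{labels} The graph of $b_\bt$ has heights in $[0,a]\subseteq[0,1/4]$, so
$h_\bt=h_{b_0}$ on $E_0$. If $\norm{\bz-\bz_j}_\infty\leq r/M$, then
$\varphi_j(\bz)\geq1-C_\varphi r^\alpha=1/2$. Over such $\bz$, the graph has height
$0$ when $\theta_j=0$ and height at least $a/2$ when $\theta_j=1$. It passes below
$E_j$ in the first case and above $E_j$ in the second.

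\smallskip\noindent
\ref{margin} The same heights show that the vertical gap $|t-b_\bt(\bz)|$ is at
least $1/8$ on $E_0$ and at least $a/8$ on each cell. So the set where the gap is
at most $\delta>0$ has mass $0$ if $8\delta<a$, at most $mw\leq a^{\tg}$ if
$a\leq8\delta<1$, and at most $1$ if $8\delta\geq1$. In all cases,
\begin{equation}\label{vertical}
\mu\big(\{(\bz,t)\mid|t-b_\bt(\bz)|\leq\delta\}\big)\leq(8\delta)^{\tg}.
\end{equation}
Each $a\theta_j\varphi_j$ has H\"older constant at most
$aM^\alpha K_\varphi\leq K_\varphi$. By disjointness of the supports,
$b_\bt=b_0+\max_j a\theta_j\varphi_j$, so $b_\bt$ has H\"older constant at most
$K:=K_{b_0}+K_\varphi$. If $(\bz,t)$ is within distance $\varepsilon\leq1$ of a
point $(\bz',b_\bt(\bz'))$ of the graph, then
\[
|t-b_\bt(\bz)|\leq|t-b_\bt(\bz')|+K\norm{\bz-\bz'}_2^\alpha\leq(1+K)\varepsilon^\alpha .
\]
Taking $\delta=(1+K)\varepsilon^\alpha$ in \eqref{vertical} gives
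$\mu(B_\varepsilon^{h_\bt})\leq L_0\varepsilon^\gamma$. For $\varepsilon>1$ this
inequality holds because $L_0\geq1$.
\end{proof}

\section{Proof of Theorem \ref{main}}\label{prooftheo}

Fix an algorithm $A$. Draw $\bx_1,\ldots,\bx_n$ independently from $\mu$, let
$\bm S_n^\bt$ be these points labeled by $h_\bt$, and denote the error on the
$j$-th cell by
\[
R_j(\bt):=\mathbb E\int_{E_j}\big|A(\bm S_n^\bt)-h_\bt\big|^2\,d\mu ,
\qquad j=1,\ldots,m.
\]
Let $\bt'$ be $\bt$ with its $j$-th entry flipped. By \eqref{hyp}, \eqref{mass} and
$2r\leq1$, we have $nw\leq1/2$. So with probability at least $1/2$, all the
$\bx_i$ lie in $\bigcup_{k\neq j}E_k$. On this event, item~\ref{labels} of
Lemma~\ref{lemma} gives $\bm S_n^\bt=\bm S_n^{\bt'}$, and $A$ returns the same
function $g$ for both samples. On $E_j$, one of $h_\bt,h_{\bt'}$ equals $0$ and the
other equals $1$. Since $|g|^2+|g-1|^2\geq1/2$, we obtain
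\[
R_j(\bt)+R_j(\bt')\geq\tfrac12\cdot\tfrac12\,\mu(E_j)=w/4 .
\]
The pairs $\{\bt,\bt'\}$ partition $\Theta$, so the mean of $R_j$ over $\Theta$ is
at least $w/8$. Summing over the cells,
\[
\max_{\bt\in\Theta}\mathbb E\norm{A(\bm S_n^\bt)-h_\bt}_{L^2(\mu)}^2
\geq2^{-m}\sum_{\bt\in\Theta}\sum_{j=1}^mR_j(\bt)
\geq\frac{mw}{8}=\frac{r^{d-1}}{32}\,a^{\tg}.
\]
By \eqref{hyp} and item~\ref{margin} of Lemma~\ref{lemma}, every pair $(h_\bt,\mu)$
occurs in the supremum defining $\mathcal I_n(\mathscr C;L_0)$. As $A$ was
arbitrary, \eqref{bound} follows. \qed

\section{Proof of Corollary \ref{coro}}\label{proofcoro}

For each class and every even $M\geq2$, we carry out Construction~\ref{const}
inside the class with $a=\kappa M^{-\beta}$. The quantities $\kappa\in(0,1/4]$,
$\beta\geq\alpha$, $\varphi$ and $K_{b_0}$ will not depend on $M$, and so neither
will $r$ and $L_0$. Given $n$, put $\nu:=n^{1/(\beta\tg+d-1)}\geq1$ and choose an
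even integer $M\in[\nu,2\nu]$. Then \eqref{hyp} holds, and for $L\geq L_0$
Theorem~\ref{main} gives
\begin{equation}\label{rate}
\mathcal I_n(\mathscr C;L)\geq\frac{r^{d-1}}{32}\,(2^{-\beta}\kappa)^{\tg}\,
n^{-\frac{\beta\tg}{\beta\tg+d-1}} .
\end{equation}
The three lower bounds correspond to $\beta=\alpha$, $\beta=(d+1)/2$ and $\beta=2$.
We write $y_+:=\max\{y,0\}$.

\subsection{H\"older functions}

Take $b_0\equiv1/4$, $a=M^{-\alpha}/4$ and $\varphi(\bz)=(1-2\norm{\bz}_\infty)_+$.
Since $\min\{1,2y\}\leq2y^\alpha$ for $y\geq0$, we may use $K_\varphi=C_\varphi=2$.
Every $b_\bt$ lies in $\mathcal H_\alpha$, and \eqref{rate} gives the lower bound
with $c=2^{-(2(d-1)/\alpha+\gamma+2\tg+5)}$.

For the upper bound, partition $[0,1]^{d-1}$ into $N^{d-1}$ cubes $Q$ of side
$1/N$. At a point $(\bz,t)$ with $\bz\in Q$, predict $1$ exactly when
$Q\times[0,t]$ contains a sample point labeled $1$. For a pair $(h_b,\mu)$ with
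margin constant $L$, the error of this rule is the probability of misclassifying
an independent point $\bx_0=(\bz,t)$ drawn from $\mu$. By continuity,
$b(\overline Q)$ is an interval $[b_Q^-,b_Q^+]$. For $\bz\in Q$ there are three
cases.
\begin{itemize}
\item If $t<b_Q^-$, the label and the prediction are both $0$.
\item If $t\in b(\overline Q)$, then $\bx_0$ is within distance $\sqrt{d-1}/N$ of
the graph of $b$.
\item If $t>b_Q^+$, a mistake requires $\bx_0$ to be strictly the lowest of those
points among $\bx_0,\ldots,\bx_n$ that lie in $Q\times(b_Q^+,1]$. By symmetry,
this event has probability at most $1/(n+1)$ for each $Q$.
\end{itemize}
The error is thus at most $L(\sqrt{d-1}/N)^\gamma+N^{d-1}/(n+1)$, and we take
$N=\lceil n^{1/(\gamma+d-1)}\rceil$. \qed

\subsection{Barron functions}

Take $b_0\equiv a$ and fix a smooth $\varphi$ as in Construction~\ref{const}. Then
$b_\bt(\bz)=a+a\,g(M\bz)$, where $g:=\sum_j\theta_j\varphi(\cdot-M\bz_j)$ satisfies
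$g(\bm0)=0$. Write $g(\bz)=\int e^{i\bz\cdot\bxi}G(\bxi)\,d\bxi$. The function
$\norm{\bxi}_1(1+\norm{\bxi}_2^2)^{-d}$ lies in $L^2(\mathbb R^{d-1})$, so the
Cauchy--Schwarz inequality and Plancherel's identity give
\[
\int\norm{\bxi}_1|G(\bxi)|\,d\bxi\leq c_d'\norm{(1-\Delta)^dg}_{L^2}
\leq c_d'\sqrt m\,\norm{(1-\Delta)^d\varphi}_{L^2}=:c_d\sqrt m .
\]
The second inequality holds because the translates of $\varphi$ have disjoint
supports. Hence $b_\bt$ has the representation in \eqref{barron} with $c=a$ and
$F(\bxi)=aM^{-(d-1)}G(\bxi/M)$, and
\[
\int\norm{\bxi}_1|F(\bxi)|\,d\bxi\leq c_d\,aM\sqrt m\leq c_d\,aM^{(d+1)/2}.
\]
So $\mathscr C_\Theta\subseteq\mathcal B_C$ for $\beta=(d+1)/2$ and
$\kappa=\min\{1/4,C,C/c_d\}$. \qed

\subsection{Convex-Lipschitz functions}

Let $q:=\min\{1,C\}/(4(d-1))$ and take
\[
b_0(\bz)=\tfrac14+q\norm{\bz}_2^2\in[\tfrac14,\tfrac12],\qquad
\varphi(\bz)=(1-4\norm{\bz}_2^2)_+,\qquad a=\tfrac q4M^{-2}.
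\]
Then \eqref{amp} holds and $a\varphi_j(\bz)=(a-q\norm{\bz-\bz_j}_2^2)_+$. Therefore
$b_\bt$ is the maximum of $b_0$ and the functions
$b_0(\bz)+a-q\norm{\bz-\bz_j}_2^2$ with $\theta_j=1$, which are affine with
gradients $2q\bz_j$. All these functions are convex, with Lipschitz constant at most
$2q\sqrt{d-1}\leq C$ on $[0,1]^{d-1}$. The same is true of their maximum, so
$\mathscr C_\Theta\subseteq\mathcal C$ with $\beta=2$ and $\kappa=q/4$. \qed

\end{document}
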